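\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ks}{K_{\mathrm{split}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dom}{dom}

\title[Gaussian width and storage fees]{Gaussian width and the stability of optimal transport with storage fees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 49K40, 60G15}

\begin{document}

\begin{abstract}
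Minimizers of semi-discrete optimal transport with a convex storage fee are known to be stable under uniform perturbations of the fee. We ask how strong a quantitative form of this statement can be. For every twisted cost and every compactly supported, absolutely continuous source, we bound the modulus of stability in $W_1$ from below using the Gaussian widths of sets of warehouses. For the quadratic cost and the uniform measure on a ball, we determine this modulus up to universal constants, for every dimension, every set of $N$ warehouses, and every size of perturbation. In the same setting, we show that restricting to fees charged separately at each warehouse improves the optimal stability constant by a factor of order at most $\log\log N$, and that this order is attained.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Stability under a change of storage fees}
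Let $\mu$ be an absolutely continuous probability measure with compact support $X\subset\R^n$, and let $Y=\{y_1,\dots,y_N\}\subset\R^n$ with $N\ge2$. Let $c\ge 0$ be a \emph{twisted} cost: the functions $c(\cdot,y_j)$ are $C^1$, and their gradients are pairwise distinct at each point of $X$. Write $\Lambda\subset\R^N$ for the probability simplex, and $\nu_\lambda=\sum_j\lambda^j\delta_{y_j}$. By a \emph{fee} we mean a proper, closed, convex function $F$ on $\R^N$ with $\dom F\subset\Lambda$. The \emph{optimal transport problem with storage fees} is
\begin{equation}\label{eqn: problem}
\min\Big\{\int_Xc(x,T(x))\,d\mu+F(\lambda)\ \Big|\ \lambda\in\Lambda,\ T_\#\mu=\nu_\lambda\Big\}.
\end{equation}
Bansil and Kitagawa \cite{BK19} proved that it has a unique minimizer $(T_F,\lambda_F)$, and that uniform convergence of fees implies convergence of the vectors $\lambda_F$ and weak convergence of the transport plans. Set $\nu_F:=\nu_{\lambda_F}$. We study the \emph{modulus of stability}
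\begin{equation}\label{eqn: modulus}
\omega(\eps):=\sup\{W_1(\nu_{F_1},\nu_{F_2})\mid \|F_1-F_2\|\le\eps\},
\end{equation}
where $\|\cdot\|$ is the supremum norm over $\dom F_1\cup\dom F_2$. We also study the least constant $K$ such that all fees with a common domain satisfy
\begin{equation}\label{eqn: constant}
W_1(\nu_{F_1},\nu_{F_2})^2\le K\|F_1-F_2\|.
\end{equation}

In economic terms, goods produced according to $\mu$ are kept in warehouses at the points $y_j$. The owner of the warehouses revises the tariff, changing no possible bill by more than $\eps$. Then $\omega(\eps)$ is the largest amount of hauling that may be needed to pass from the old optimal inventory to the new one.

The relevant geometric quantity is the \emph{Gaussian width}
\[
w(S):=\E\max_{y\in S}\inner gy,\qquad g\text{ a standard Gaussian vector in }\R^n.
\]
We bound $\omega$ from below in terms of $w$ for all $c$ and $\mu$ as above. The bound is optimal in the \emph{model case}
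\begin{equation}\label{eqn: model}
c(x,y)=\tfrac12|x-y|^2,\qquad \mu\text{ uniform on }X=B(0,\sqrt n).
\end{equation}
In that case we prove that, for every $n$, $Y$ and $\eps>0$, with universal constants,
\begin{equation}\label{eqn: main}
\omega(\eps)\asymp\Omega(\eps):=\min_{\emptyset\ne S\subset Y}\Big(\max_{y\in Y}\dist(y,S)+\sqrt{\eps\,w(S)}\Big),
\qquad K\asymp w(Y).
\end{equation}
The radius is only a normalization: radius $\varrho$ replaces $\eps$ by $\eps\sqrt n/\varrho$.

A fee \emph{splits} if $F(\lambda)=\sum_jf_j(\lambda^j)$ on $\Lambda$ with each $f_j$ proper, closed and convex. Let $\Ks$ be the least constant in \eqref{eqn: constant} when both fees split. Still in the model case, we show that $K\lesssim\Ks\log\log N$ for $N\ge16$, and we construct sets $Y$ with $N$ arbitrarily large for which $K\asymp\Ks\log\log N$. Thus tariffs that couple different warehouses can be less stable than all split tariffs, by an unbounded factor. Outside the model case we prove only the lower bound on $\omega$, and we do not obtain a formula for $\Ks$ valid for each $Y$.

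\subsection{Previous results}
Fees charged separately at each warehouse were introduced by Crippa, Jimenez, and Pratelli \cite{CJP09}. General convex fees are treated in \cite{BK19}, whose stability result \cite[Theorem 5.2]{BK19} has no rate. Bansil \cite[Section 6]{Ban20} gives quantitative estimates for $\lambda_F$ with constants depending on $N$.

Estimates independent of $N$ come from the stability theory of Brenier maps. Building on \cite{CDM25}, M\'erigot \cite{Mer26} obtained sharp stability and coercivity estimates for bounded densities, which were extended in \cite{For26, Rua26, WW26}. For the quadratic cost and a bounded density, \cite[Theorem 2.2 and Lemma 2.4]{For26} readily give \eqref{eqn: constant} with a constant depending on $n$, $\mu$ and $\diam Y$. The exponent in \eqref{eqn: constant} is therefore not new. Sharpness in these works is shown on specially chosen targets, as is the dimensional lower bound in \cite[Proposition 5]{WW26}. The lower bound in \eqref{eqn: main} holds for every target set, and it concerns the target measures, where reassignments made by the maps may cancel.

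In online learning, the Gaussian width controls the response to a Lipschitz loss of a minimizer perturbed by a Gaussian linear function; see the analysis of follow-the-perturbed-leader with an optimization oracle in \cite{Haz}. This is a dual counterpart, for a Gaussian source, of the inequality $K\lesssim w(Y)$, and we do not regard that inequality by itself as new.

Several ideas in our proofs are borrowed. Proposition \ref{prop: chaining} follows Talagrand's greedy proof of the majorizing measure theorem \cite{Tal92}. Testing the smoothness of a convex function along a random walk is familiar from the theory of martingale type \cite{Pis75}. Bounding the integrated Hessian of a convex potential by integration by parts is a basic step in \cite{For26, WW26}. Finally, the fact that mass crosses a level set of the price change in one direction only is related to the exchange digraph of \cite{BK20} and to \cite[Lemma 4.1]{JKT20}.

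\subsection{Outline}
Section \ref{sec: sums} constructs random Lipschitz functions whose sums have large maxima. Section \ref{sec: lower} turns them into pairs of fees, which gives the general lower bound, Theorem \ref{thm: lower}. In Section \ref{sec: ball} we prove \eqref{eqn: main} (Theorem \ref{thm: main}). Section \ref{sec: split} concerns split fees: Theorem \ref{thm: split} bounds $\Ks$ from both sides, and Theorems \ref{thm: tree} and \ref{thm: midpoints} show that each bound can be attained when the two are furthest apart.

\subsection{Notation and conventions}
The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal positive constants only. Balls are closed, $\mathbf 1=(1,\dots,1)$, and a function on $Y$ is regarded as a vector in $\R^N$. For a finite set $S$ we put $h_S(x):=\max_{y\in S}\inner xy$, and $\sep S$ is the least distance between two of its points. A set is \emph{$r$-separated} if distinct points are at distance at least $r$. We use that $W_1(\nu_\lambda,\nu_{\lambda'})$ is the maximum of $\inner v{\lambda'-\lambda}$ over $1$-Lipschitz $v$.

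For a price vector $\psi\in\R^N$, the twist condition implies that for $\mu$-a.e.\ $x$ a unique index $j$ minimizes $c(x,y_j)+\psi^j$. We set $T_\psi(x):=y_j$, call $\{T_\psi=y_j\}$ the $j$th \emph{cell}, and define
\[
G^j(\psi):=\mu(\{T_\psi=y_j\}),\qquad \Phi(\psi):=\int_X\max_j\big(-c(x,y_j)-\psi^j\big)\,d\mu .
\]
The map $G$ is continuous by dominated convergence. Testing the maximum with $T_\psi$ gives
\begin{equation}\label{eqn: subgradient}
\Phi(\psi')\ge\Phi(\psi)-\inner{G(\psi)}{\psi'-\psi}.
\end{equation}
By \cite[Proposition 3.5, Corollary 4.5 and Theorem 4.7]{BK19},
\begin{equation}\label{eqn: characterization}
\lambda=\lambda_F\iff\lambda=G(\psi)\text{ for some }\psi\in\partial F(\lambda),
\end{equation}
and in that case $T_F=T_\psi$.

We need four classical Gaussian estimates \cite[Chapters 2, 5 and 13]{BLM13}. For $|S|\ge2$, the Sudakov and maximal inequalities state that
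\begin{equation}\label{eqn: sudakov}
\sep S\,\sqrt{\log|S|}\lesssim w(S)\le\diam S\,\sqrt{2\log|S|}.
\end{equation}
Dudley's inequality states that $w(S)\lesssim\int_0^{\diam S}\sqrt{\log P(S,r)}\,dr$, where $P(S,r)$ is the largest size of an $r$-separated subset of $S$. Finally, if $f$ is $a$-Lipschitz with $a>0$, and $u\ge0$, then
\begin{equation}\label{eqn: concentration}
\mathbb P\big(f(g)\ge\E f(g)+au\big)\le e^{-u^2/2}.
\end{equation}

\section{Random sums of Lipschitz functions}\label{sec: sums}
In this section we fix a finite set $S\subset\R^n$ with $|S|\ge2$ and an integer $k\ge\log_2|S|$. Our aim is to recover $w(S)$ from sums of $k$ random $1$-Lipschitz functions.

\begin{defin}
Let $\emptyset\neq A\subset S$. Random $1$-Lipschitz functions $v_1,\dots,v_k:A\to\R$ are \emph{admissible} if they are independent, each has finitely many realizations, and each $v_s$ has the same law as $-v_s$. We let $\cR(A)\ge0$ be the supremum, over admissible families, of
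\[
\frac1{\sqrt k}\,\E\max_{y\in A}\sum_{s=1}^kv_s(y).
\]
\end{defin}

\begin{rmk}\label{rmk: extension}
For $z\in A$, replacing $v_s$ by $v_s-v_s(z)$ preserves admissibility and the expectation above. In particular $\cR(A)$ is finite. The formula
\[
\tfrac12\min_{z\in A}\big(v(z)+|y-z|\big)+\tfrac12\max_{z\in A}\big(v(z)-|y-z|\big)
\]
defines a $1$-Lipschitz extension of $v$ which is odd in $v$. Hence admissible families extend to larger sets, and $\cR$ is monotone under inclusion.
\end{rmk}

\begin{lem}\label{lem: signs}
If $2\le m\le2^k$, there are independent, symmetric random vectors $\zeta_1,\dots,\zeta_k\in\{\pm1\}^m$ with $\E\max_i\sum_s\zeta_s^i\ge\frac14\sqrt{k\log m}$.
\end{lem}

\begin{proof}
Let $q=\lfloor\log_2m\rfloor$, so that $\frac12\log m\le q\le k$. Choose a surjection $\ell:\{1,\dots,m\}\to\{\pm1\}^q$, and divide $\{1,\dots,k\}$ into $q$ blocks, each of length at least $k/(2q)$. Take independent uniform signs $\chi_s$, and put $\zeta_s^i=\chi_s\ell^b(i)$ when $s$ lies in block $b$. Then
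\[
\max_i\sum_s\zeta_s^i=\sum_{b=1}^q\Big|\sum_{s\text{ in block }b}\chi_s\Big|.
\]
A sum of $p$ independent signs has second moment $p$ and fourth moment at most $3p^2$. By H\"older's inequality its first absolute moment is at least $\sqrt{p/3}$. The expectation is thus at least $\sqrt{kq/6}\ge\sqrt{k\log m/12}$.
\end{proof}

\begin{lem}\label{lem: growth}
Let $z_1,\dots,z_m\in A\subset S$ be $b$-separated, and let $z_i\in H_i\subset A\cap B(z_i,b/8)$. Then
\[
\cR(A)\ge\frac b{16}\sqrt{\log m}+\min_i\cR(H_i).
\]
\end{lem}

\begin{proof}
The case $m=1$ is monotonicity. Otherwise take an admissible family $(v_{i,s})_s$ on each $H_i$, normalized by $v_{i,s}(z_i)=0$, and take $(\zeta_s)$ from Lemma \ref{lem: signs}. Choose all these families independently, and define
\[
v_s:=v_{i,s}+\tfrac b4\zeta_s^i\quad\text{on }H_i.
\]
We have $|v_s|\le3b/8$, while distinct sets $H_i$ are at distance at least $3b/4$. Hence $(v_s)$ is admissible on $\bigcup_iH_i$. Let $I$ be the first index maximizing $\sum_s\zeta_s^i$. It is independent of the $v_{i,s}$, so restricting the maximum to $H_I$ yields
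\[
\E\max\sum_sv_s\ge\frac b{16}\sqrt{k\log m}+\min_i\E\max_{H_i}\sum_sv_{i,s}.
\]
It remains to take suprema and use monotonicity.
\end{proof}

\begin{prop}\label{prop: chaining}
We have $w(S)\lesssim\cR(S)$.
\end{prop}

\begin{proof}
Write $\cR_a(A):=\max_{z\in A}\cR(A\cap B(z,a/16))$. We claim that for $a>0$ and nonempty $A\subset S$ with $\diam A\le a$,
\begin{equation}\label{eqn: induction}
w(A)\le1024\big(\cR(A)+\cR_a(A)\big)+4a.
\end{equation}
If $a<\sep S$ then $A$ is a point and $w(A)=0$. It therefore suffices to deduce the claim for $a$ from the claim for $a/16$.

Start with $U_1=A$. As long as $U_m\ne\emptyset$, choose $z_m\in U_m$ maximizing $z\mapsto\cR(U_m\cap B(z,a/256))$, and put
\[
H_m=U_m\cap B(z_m,\tfrac a{256}),\qquad A_m=U_m\cap B(z_m,\tfrac a{32}),\qquad U_{m+1}=U_m\setminus A_m.
\]
The sets $A_m$ partition $A$, have diameter at most $a/16$, and satisfy $\cR(A_m)\le\cR_a(A)$. The points $z_m$ are $(a/32)$-separated, and $\cR(H_m)$ is nonincreasing in $m$. The choice of $z_m$, followed by Lemma \ref{lem: growth} for $H_1,\dots,H_m$, gives
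\[
\cR_{a/16}(A_m)\le\cR(H_m)\le\cR(A)-\frac a{512}\sqrt{\log m}.
\]
Applying the claim for $a/16$ to $A_m$, we obtain
\begin{equation}\label{eqn: pieces}
w(A_m)+2a\sqrt{\log m}\le1024\big(\cR(A)+\cR_a(A)\big)+\frac a4.
\end{equation}

The variable $Z_m=\max_{y\in A_m}\inner g{y-z_1}$ is an $a$-Lipschitz function of $g$ with mean $w(A_m)$. By \eqref{eqn: concentration}, for $u\ge0$,
\[
\mathbb P\Big(\max_m\big[Z_m-w(A_m)-2a\sqrt{\log m}\big]\ge au\Big)\le\sum_mm^{-2}e^{-u^2/2}.
\]
This maximum therefore has expectation at most $3a$. Since $w(A)=\E\max_mZ_m$, the bound \eqref{eqn: pieces} implies \eqref{eqn: induction}.

Now take $A=S$ and $a=\diam S$. We have $\cR_a(S)\le\cR(S)$, and Lemma \ref{lem: growth} for two singletons at distance $a$ gives $a\le20\cR(S)$. The proposition follows.
\end{proof}

\section{Construction of unstable fees}\label{sec: lower}
In this section $c$ is any twisted cost, and $\mu$ is any absolutely continuous probability measure with compact support.

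\subsection{Fees from prices}
We first show that two price vectors on a short segment are optimal for two nearby fees.

\begin{lem}\label{lem: fees}
Let $\psi,v\in\R^N$, $t>0$ and $\sigma_1,\sigma_2\in[-t,t]$. Put $\lambda_i=G(\psi-\sigma_iv)$ and $\Delta=\lambda_2-\lambda_1$. Define fees with domain $\Lambda$ by
\[
F_i(\lambda)=\inner\psi\lambda+t\,|\inner v{\lambda-\lambda_i}|,\qquad
\hat F_i(\lambda)=\inner\psi\lambda+t\sum_j|v^j|\,|\lambda^j-\lambda_i^j|.
\]
Then $\lambda_{F_i}=\lambda_{\hat F_i}=\lambda_i$, and
\[
\|F_1-F_2\|\le t\,|\inner v\Delta|,\qquad\|\hat F_1-\hat F_2\|\le t\sum_j|v^j\Delta^j|.
\]
\end{lem}

\begin{proof}
As $|\sigma_i|\le t$, the vector $\psi-\sigma_iv$ is a subgradient of both $F_i$ and $\hat F_i$ at $\lambda_i$, so \eqref{eqn: characterization} applies. The two estimates follow from the triangle inequality.
\end{proof}

To choose the segment we follow a random walk of prices. The only information needed about $c$ and $\mu$ is the following number.

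\begin{defin}
Let $\bar c(y):=\int_Xc(x,y)\,d\mu$. For $S\subset Y$ with $|S|\ge2$, set
\[
D(S):=\int_X\max_{y\in S}\big(\bar c(y)-c(x,y)\big)\,d\mu.
\]
\end{defin}

The functions in the maximum have mean zero, and by the twist condition no two agree $\mu$-a.e. Thus $0<D(S)\le\max c$.

\begin{prop}\label{prop: walk}
Let $S\subset Y$ with $|S|\ge2$, and let $v_1,\dots,v_k$ be admissible on $S$, with $R:=\E\max_S\sum_sv_s>0$. Then there are fees $F_1,F_2$, each a maximum of two affine functions on $\Lambda$, such that
\begin{equation}\label{eqn: walk}
\|F_1-F_2\|\le\frac{2D(S)}k,\qquad W_1(\nu_{F_1},\nu_{F_2})\ge\frac Rk.
\end{equation}
If every realization of every $v_s$ has constant absolute value on $S$, then some pair of split fees also satisfies \eqref{eqn: walk}.
\end{prop}

\begin{proof}
Write $D=D(S)$ and $t=2D/R$. Extend the $v_s$ to $Y$ by Remark \ref{rmk: extension}. Define
\[
\Psi_0^j=\begin{cases}-\bar c(y_j),&y_j\in S,\\ M,&y_j\notin S,\end{cases}
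\qquad\Psi_s=\Psi_{s-1}-tv_s.
\]
We take $M$ so large that the cells of $Y\setminus S$ are empty for all prices $\Psi_0-t\sum_s\theta_sv_s$ with $|\theta_s|\le1$, in every realization. Then $\Phi(\Psi_0)=D$. Exchanging the maximum and the integral gives $\Phi(\Psi_k)\ge t\max_S\sum_sv_s$, and therefore
\[
\E\Phi(\Psi_k)-\Phi(\Psi_0)\ge tR-D=D.
\]
So $\E[\Phi(\Psi_s)-\Phi(\Psi_{s-1})]\ge D/k$ for some $s$. Since $v_s$ is symmetric and independent of $\Psi_{s-1}$, there are realizations $\psi$ of $\Psi_{s-1}$ and $v$ of $v_s$ for which
\[
\frac{2D}k\le\Phi(\psi-tv)+\Phi(\psi+tv)-2\Phi(\psi)\le t\,\inner v{G(\psi-tv)-G(\psi+tv)}.
\]
The second inequality comes from \eqref{eqn: subgradient} at the points $\psi\mp tv$.

Put $\sigma_1=-t$. By continuity of $G$ there is $\sigma_2\in[-t,t]$ such that $\inner v\Delta=2D/(kt)=R/k$, in the notation of Lemma \ref{lem: fees}. As $v$ is $1$-Lipschitz, the fees $F_i$ of that lemma satisfy \eqref{eqn: walk}.

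Suppose finally that $|v|$ is constant on $S$. In passing from $\psi-\sigma_1v$ to $\psi-\sigma_2v$, the prices in $S$ with $v^j>0$ all fall by the same amount, and the other prices in $S$ rise by that amount. Cells of the first kind grow, cells of the second kind shrink, and the cells of $Y\setminus S$ stay empty. Hence $\sum_j|v^j\Delta^j|=\inner v\Delta$, and the split fees $\hat F_i$ satisfy \eqref{eqn: walk} too.
\end{proof}

\subsection{The lower bound}

\begin{thm}\label{thm: lower}
Let $c$ be twisted and let $\mu$ be absolutely continuous with compact support. For every $S\subset Y$ with $|S|\ge2$ and every $\eps>0$,
\[
\omega(\eps)\gtrsim\min\Big\{\sep S,\ w(S)\sqrt{\eps/D(S)}\Big\}.
\]
This holds even if \eqref{eqn: modulus} is restricted to fees that are maxima of two affine functions on $\Lambda$. In particular, $K\gtrsim w(Y)^2/D(Y)$.
\end{thm}

\begin{proof}
Let $k=\max\{\lceil2D(S)/\eps\rceil,\lceil\log_2|S|\rceil\}$. Proposition \ref{prop: chaining} provides an admissible family with $R\gtrsim\sqrt k\,w(S)$, so Proposition \ref{prop: walk} gives $\omega(\eps)\gtrsim w(S)/\sqrt k$. If $k=\lceil\log_2|S|\rceil$, this is $\gtrsim\sep S$ by \eqref{eqn: sudakov}. Otherwise $2\le k\le4D(S)/\eps$, and it is $\gtrsim w(S)\sqrt{\eps/D(S)}$. For the last assertion, take $S=Y$ and $\eps$ small.
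\end{proof}

\section{The optimal modulus on a ball}\label{sec: ball}
From here to the end of the paper we work in the model case \eqref{eqn: model}. Let $\xi$ be uniformly distributed on $\partial X$. For smooth vector fields $Z$ and continuous, positively $1$-homogeneous functions $h$, the divergence theorem and polar coordinates give
\begin{equation}\label{eqn: ball}
\int_X\operatorname{div}Z\,d\mu=\E\inner{Z(\xi)}\xi,\qquad \E h(\xi)=\kappa_n\E h(g),
\end{equation}
where $\kappa_n=\sqrt n/\E|g|$. We have $1\le\kappa_n\le2$, because $\E|g|^2=n$ and $\E|g|^4\le3n^2$. In particular,
\begin{equation}\label{eqn: D ball}
D(S)=\int_Xh_S\,d\mu\le\E h_S(\xi)\le2w(S).
\end{equation}

\subsection{Smoothing the cells}\label{subsec: smoothing}
Let $F_1,F_2$ be fees with $\|F_1-F_2\|\le\eps$, so that their domains agree. Write $\lambda_i=\lambda_{F_i}$, take $\psi_i$ from \eqref{eqn: characterization}, and put
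\[
v:=\psi_1-\psi_2,\qquad\Delta:=\lambda_2-\lambda_1.
\]
The subgradient inequalities give
\begin{equation}\label{eqn: energy}
\inner v\Delta\le F_1(\lambda_2)-F_1(\lambda_1)+F_2(\lambda_1)-F_2(\lambda_2)\le2\eps.
\end{equation}
For $\tau>0$ and $\theta\in[0,1]$, let $(p_j(\theta,x))_j$ be the probability vector proportional to
\[
\exp\big(-[c(x,y_j)+\psi_1^j-\theta v^j]/\tau\big).
\]
As $\tau\to0$, the functions $p_j(0,\cdot)$ and $p_j(1,\cdot)$ converge a.e.\ to the indicators of $\{T_{F_1}=y_j\}$ and $\{T_{F_2}=y_j\}$ respectively. Differentiation gives
\begin{equation}\label{eqn: derivatives}
\partial_\theta p_j=\frac1\tau\sum_ip_ip_j(v^j-v^i),\qquad\nabla_xp_j=\frac1\tau\sum_ip_ip_j(y_j-y_i).
\end{equation}
Define the symmetric weights $a_{ij}:=\tau^{-1}\int_0^1\int_Xp_ip_j\,d\mu\,d\theta$. Integrating the first identity, we find
\begin{equation}\label{eqn: flow}
\Delta_\tau^j:=\sum_ia_{ij}(v^j-v^i)\longrightarrow\Delta^j\quad\text{as }\tau\to0.
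\end{equation}
Also $\inner v{\Delta_\tau}=\frac12\sum_{i,j}a_{ij}(v^j-v^i)^2$, so $\inner v\Delta\ge0$.

\begin{prop}\label{prop: upper}
In the model case, if $\|F_1-F_2\|\le\eps$ and $\emptyset\ne S\subset Y$, then
\[
\|T_{F_1}-T_{F_2}\|_{L^1(\mu)}\le2\max_{y\in Y}\dist(y,S)+2\sqrt{\eps\,w(S)}.
\]
\end{prop}

\begin{proof}
Let $\pi$ be the nearest point projection onto the convex hull of $S$. Put $z_j=\pi(y_j)$ and $Z(\theta,x)=\sum_jp_j(\theta,x)z_j$. A projection onto a convex set satisfies $|z_j-z_i|^2\le\inner{z_j-z_i}{y_j-y_i}$, so \eqref{eqn: derivatives} gives
\[
\frac1{2\tau}\sum_{i,j}p_ip_j|z_j-z_i|^2\le\operatorname{div}_xZ.
\]
Since $\inner{Z(\theta,x)}x\le h_S(x)$, integration and \eqref{eqn: ball} yield $\frac12\sum_{i,j}a_{ij}|z_j-z_i|^2\le2w(S)$. By \eqref{eqn: derivatives} and the Cauchy--Schwarz inequality,
\[
\int_X|Z(1,\cdot)-Z(0,\cdot)|\,d\mu\le\frac12\sum_{i,j}a_{ij}|v^j-v^i|\,|z_j-z_i|\le\sqrt{2w(S)\inner v{\Delta_\tau}}.
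\]
Letting $\tau\to0$ and using \eqref{eqn: energy}, we get $\|\pi\circ T_{F_1}-\pi\circ T_{F_2}\|_{L^1(\mu)}\le2\sqrt{\eps w(S)}$. The claim follows because $|\pi(y)-y|\le\dist(y,S)$.
\end{proof}

\subsection{Characterization of the modulus}

\begin{thm}\label{thm: main}
In the model case \eqref{eqn: model}, for every $n\ge1$, every finite $Y\subset\R^n$ with at least two points, and every $\eps>0$,
\[
\Omega(\eps)\lesssim\omega(\eps)\le2\Omega(\eps),\qquad w(Y)\lesssim K\le4w(Y),
\]
with $\Omega$ as in \eqref{eqn: main}. The same bounds hold if $W_1(\nu_{F_1},\nu_{F_2})$ is replaced, in the definitions of $\omega$ and $K$, by $\|T_{F_1}-T_{F_2}\|_{L^1(\mu)}$ or by the $W_1$ distance between the two optimal plans.
\end{thm}

\begin{proof}
The distance between the plans lies between the other two distances. All the upper bounds therefore follow from Proposition \ref{prop: upper}, with $S=Y$ in the case of $K$. The lower bounds need only be proved for the target measures.

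By Theorem \ref{thm: lower} and \eqref{eqn: D ball}, we have $K\gtrsim w(Y)$ and $\omega(\eps)>0$. They also give a universal $\alpha>0$ such that
\[
\omega(\eps)\ge\alpha\min\big\{r,\sqrt{\eps w(S)}\big\}
\]
for every $r$-separated $S\subset Y$; this is trivially true for singletons as well. Take $r=2\omega(\eps)/\alpha$, and let $S$ be a maximal $r$-separated subset of $Y$. The minimum cannot equal $r$, so $\sqrt{\eps w(S)}\le\omega(\eps)/\alpha$. By maximality, each point of $Y$ is within distance $r$ of $S$. Hence $\Omega(\eps)\le3\omega(\eps)/\alpha$.
\end{proof}

\begin{cor}
In the model case, the supremum of $K$ over $N$-point subsets of the unit ball of $\R^n$ is comparable to $\sqrt{\min\{n,\log N\}}$. If $Y$ is an orthonormal basis of $\R^N$, then
\[
\omega(\eps)\asymp\min\{1,\sqrt\eps\,(\log N)^{1/4}\}.
\]
In particular, no single modulus tending to zero works for subsets of the unit ball in all dimensions.
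\end{cor}

\begin{proof}
We have $w(Y)\le\E|g|\le\sqrt n$, and $w(Y)\lesssim\sqrt{\log N}$ by \eqref{eqn: sudakov}. By comparing volumes, the unit ball contains a $\frac12$-separated set of $2^n$ points. If $Y$ includes $\min\{N,2^n\}$ of them, then \eqref{eqn: sudakov} gives the matching lower bound. For an orthonormal basis, $w(Y)\asymp\sqrt{\log N}$, and the minimum defining $\Omega$ is attained at $Y$ or at a singleton.
\end{proof}

\section{Stability of split fees}\label{sec: split}
The fees behind Theorem \ref{thm: lower} couple the warehouses through the quantity $\inner v\lambda$. In this section we determine how much can be gained by forbidding such coupling.

\subsection{General bounds}
We use the single scale version of the width,
\[
w_0(Y):=\max\big\{\sep S\,\sqrt{\log|S|}\ \big|\ S\subset Y,\ |S|\ge2\big\}.
\]
Note that $\diam Y\lesssim w_0(Y)$.

\begin{thm}\label{thm: split}
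In the model case, $w_0(Y)\lesssim\Ks\le K\le4w(Y)$. If $N\ge16$, then also $K\lesssim\Ks\log\log N$.
\end{thm}

\begin{proof}
In the first chain only the first inequality is new. Let $S$ attain $w_0(Y)$, put $r=\sep S$, and let $S_1$ be a maximal $2r$-separated subset of $S$. Since $2r\sqrt{\log|S_1|}\le r\sqrt{\log|S|}$, we have $|S_1|\le|S|^{1/4}$. The balls of radius $2r$ centered in $S_1$ cover $S$, so one of them contains a subset $S_2\subset S$ with $|S_2|\ge|S|^{3/4}>1$. By \eqref{eqn: D ball} and \eqref{eqn: sudakov}, $D(S_2)\lesssim r\sqrt{\log|S_2|}$.

Let $k\ge\log_2|S_2|$, and apply Lemma \ref{lem: signs} with coordinates indexed by $S_2$. The functions $v_s=\frac r2\zeta_s$ are admissible, have constant absolute value, and give $R\ge\frac r8\sqrt{k\log|S_2|}$. By the last part of Proposition \ref{prop: walk},
\[
\Ks\ge\frac{R^2}{2kD(S_2)}\gtrsim r\sqrt{\log|S_2|}\gtrsim w_0(Y).
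\]

For the last assertion, observe that $\sqrt{\log P(Y,\rho)}\le\min\{\sqrt{\log N},w_0(Y)/\rho\}$. Splitting Dudley's integral at $\rho=\diam Y/\sqrt{\log N}$ gives $w(Y)\lesssim w_0(Y)\log\log N$.
\end{proof}

\subsection{A tree of warehouses}
When one of the fees splits, \eqref{eqn: energy} can be strengthened by placing absolute values inside the sum.

\begin{lem}\label{lem: absolute}
In the setting of Subsection \ref{subsec: smoothing}, suppose that $F_1$ splits. Then $\sum_j|v^j-b|\,|\Delta^j|\le4\eps$ for some $b\in\R$.
\end{lem}

\begin{proof}
Let $Q$ be the box of vectors $\eta$ with each $\eta^j$ between $0$ and $\Delta^j$. If $\eta\in Q$ and $\sum_j\eta^j=0$, then $\lambda_1+\eta$ and $\lambda_2-\eta$ belong to $\Lambda$. Convexity in each coordinate gives
\[
F_1(\lambda_1+\eta)+F_1(\lambda_2-\eta)\le F_1(\lambda_1)+F_1(\lambda_2)<\infty.
\]
Together with $\|F_1-F_2\|\le\eps$, this implies
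\[
\inner v\eta\le F_1(\lambda_1+\eta)-F_1(\lambda_1)+F_2(\lambda_2-\eta)-F_2(\lambda_2)\le2\eps.
\]
By linear programming duality there is a multiplier $b$ for the constraint $\sum_j\eta^j=0$ such that
\[
\sum_j\big((v^j-b)\Delta^j\big)_+=\max_{\eta\in Q}\inner{v-b\mathbf 1}\eta\le2\eps.
\]
As $\sum_j(v^j-b)\Delta^j=\inner v\Delta\ge0$, the negative parts also sum to at most $2\eps$.
\end{proof}

\begin{defin}
Let $L\ge1$, and put $r_l=4^{-l}$ and $m_l=2^{16^l}$ for $1\le l\le L$. Consider the rooted tree of depth $L$ in which each node of level $l-1$ has $m_l$ children. We identify a node with the set of leaves below it, and write $j|l$ for the ancestor at level $l$ of a leaf $j$. Let $(e_A)$ be an orthonormal basis of $\R^n$ indexed by the nodes other than the root. We define $Y_L$ to be the set of points
\[
y_j:=\sum_{l=1}^Lr_l\,e_{j|l},\qquad j\text{ a leaf}.
\]
\end{defin}

\begin{thm}\label{thm: tree}
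In the model case with $Y=Y_L$, we have
\[
\Ks\asymp w_0(Y_L)\asymp1,\qquad K\asymp w(Y_L)\asymp L\asymp\log\log|Y_L|.
\]
Moreover, \eqref{eqn: constant} holds with a universal constant as soon as one of the two fees splits.
\end{thm}

\begin{proof}
The number $M_l=m_1\cdots m_l$ of nodes of level $l$ satisfies $16^l\log2\le\log M_l\le16^l$. Thus $\log\log|Y_L|\asymp L$ and $w(Y_L)\lesssim\sum_lr_l\sqrt{\log M_l}\le L$. Descending from the root, and always choosing the child $A$ with the largest $\inner g{e_A}$, we obtain $w(Y_L)\gtrsim\sum_lr_l\sqrt{\log m_l}\gtrsim L$. Also $w_0(Y_L)\gtrsim\diam Y_L\gtrsim1$. In view of Theorems \ref{thm: main} and \ref{thm: split}, it remains to prove the last sentence.

Suppose that $F_1$ splits and $\|F_1-F_2\|\le\eps$, and use the notation of Subsection \ref{subsec: smoothing}. Subtracting a constant from $v$ changes neither $p_j$ nor \eqref{eqn: flow}. By Lemma \ref{lem: absolute} we may therefore assume
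\begin{equation}\label{eqn: absolute}
\sum_j|v^j|\,|\Delta^j|\le4\eps.
\end{equation}
If $f$ is $1$-Lipschitz on $\R^n$, then $f(y_j)-f(0)$ is a telescoping sum whose $l$th term depends only on $j|l$ and has absolute value at most $r_l$. Writing $\Delta(A)=\sum_{j\in A}\Delta^j$, we deduce
\begin{equation}\label{eqn: tree distance}
W_1(\nu_{F_1},\nu_{F_2})\le\sum_lr_l\sum_{A\text{ of level }l}|\Delta(A)|.
\end{equation}
We will estimate the right side with $\Delta_\tau$ in place of $\Delta$.

Fix $\beta>0$, and put
\[
I_l=\{j\mid|v^j|\le\beta r_l\},\qquad B_l=\sum_{j\notin I_l}|\Delta_\tau^j|.
\]
Sum \eqref{eqn: flow} over the set $\{j\mid v^j>\beta r_l\}$. The terms with $i$ in this set cancel, and all the others are nonnegative. The same argument, with signs reversed, applies to $\{j\mid v^j<-\beta r_l\}$. Hence
\[
\sum_{i\in I_l}\sum_{j\notin I_l}a_{ij}|v^j-v^i|\le B_l.
\]
For a node $A$ of level $l$, cancellation within $A\cap I_l$ gives
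\[
|\Delta_\tau(A)|\le\sum_{j\in A\setminus I_l}|\Delta_\tau^j|+\sum_{j\in A\cap I_l}\Big(\sum_{i\notin I_l}a_{ij}|v^j-v^i|+\sum_{i\in I_l\setminus A}a_{ij}\big(|v^j|+|v^i|\big)\Big).
\]
Summing over $A$ and using the symmetry of $a_{ij}$, we obtain
\begin{equation}\label{eqn: one level}
\sum_{A\text{ of level }l}|\Delta_\tau(A)|\le2B_l+2\sum_{j\in I_l}|v^j|\sum_{i:\,i|l\ne j|l}a_{ij}.
\end{equation}

Next, $\inner{y_j-y_i}{e_{j|l}}$ equals $r_l$ if $i|l\ne j|l$, and vanishes otherwise. Let
\[
h(x):=\max_l\max_{A\text{ of level }l}r_l\,|\inner x{e_A}|.
\]
By \eqref{eqn: derivatives}, and \eqref{eqn: ball} for the field $p_je_{j|l}$,
\begin{equation}\label{eqn: interface}
r_l\sum_{i:\,i|l\ne j|l}a_{ij}=\int_0^1\E\big[p_j(\theta,\xi)\inner\xi{e_{j|l}}\big]d\theta\le\frac1{r_l}\int_0^1\E\big[p_j(\theta,\xi)h(\xi)\big]d\theta.
\end{equation}
For each $j$, summing geometric series gives
\[
\sum_{l:\,j\notin I_l}r_l\le\frac43\,\frac{|v^j|}\beta,\qquad\sum_{l:\,j\in I_l}\frac{|v^j|}{r_l}\le\frac43\,\beta.
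\]
Multiply \eqref{eqn: one level} by $r_l$ and sum over $l$. Using \eqref{eqn: interface} and $\sum_jp_j=1$, we find
\[
\sum_lr_l\sum_{A\text{ of level }l}|\Delta_\tau(A)|\le\frac83\Big(\frac1\beta\sum_j|v^j|\,|\Delta_\tau^j|+\beta\,\E h(\xi)\Big).
\]
For $u\ge2$, a union bound gives
\[
\mathbb P(h(g)>u)\le2\sum_lM_le^{-16^lu^2/2}\le2\sum_{l\ge1}e^{-16^lu^2/4},
\]
so $\E h(\xi)\lesssim1$ by \eqref{eqn: ball}. Letting $\tau\to0$ and using \eqref{eqn: absolute} and \eqref{eqn: tree distance}, we conclude that $W_1(\nu_{F_1},\nu_{F_2})\lesssim\eps/\beta+\beta$. The choice $\beta=\sqrt\eps$ completes the proof.
\end{proof}

\subsection{Adding midpoints}
Theorem \ref{thm: tree} might suggest that $\Ks\asymp w_0(Y)$ for every $Y$. Our last example shows that this is false. Adding all midpoints to $Y_L$ preserves the order of both $w_0$ and $w$, but raises $\Ks$ to the order of $K$.

\begin{thm}\label{thm: midpoints}
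In the model case with $Y=Y_L':=\frac12(Y_L+Y_L)$, we have
\[
w_0(Y_L')\asymp1,\qquad\Ks\asymp K\asymp L\asymp\log\log|Y_L'|.
\]
\end{thm}

\begin{proof}
We have $Y_L\subset Y_L'$, $|Y_L'|\le|Y_L|^2$ and $w(Y_L')=w(Y_L)\asymp L$. If $S$ is a maximal $(r/3)$-separated subset of $Y_L$, every point of $Y_L'$ is within $r/3$ of $\frac12(S+S)$. Hence $P(Y_L',r)\le P(Y_L,r/3)^2$, and $w_0(Y_L')\asymp w_0(Y_L)\asymp1$. By Theorem \ref{thm: main}, it suffices to show that $\Ks\ge w(Y_L)/2$.

On $Y_L'$ define $\psi(y)=-|y|^2/2$ and $v(y)=\dist(y,Y_L)$. Then $T_\psi(x)$ maximizes $\inner xy$ over $y\in Y_L'$, so $G(\psi)$ vanishes outside $Y_L$. Apply Lemma \ref{lem: fees} with $\sigma_1=0$ and $\sigma_2=t$. We have $v^j\Delta^j\ge0$ for every $j$. So with $\delta=\inner v{G(\psi-tv)}$, the split fees of that lemma are within $t\delta$ of each other, and their target measures are at distance at least $\delta$. By \eqref{eqn: subgradient},
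\begin{equation}\label{eqn: thin}
\Ks\ge\frac\delta t\ge\frac{\Phi(\psi-tv)-\Phi(\psi)}{t^2}
=\frac1{t^2}\int_X\Big(\max_{y\in Y_L'}\big[\inner xy+tv(y)\big]-h_{Y_L}(x)\Big)d\mu.
\end{equation}
The integrand is nonnegative.

Let $y_i\ne y_j$ belong to $Y_L$, with midpoint $y_{ij}$ and distance $d_{ij}$. The distance between two leaves is a decreasing function of the level of their last common ancestor. Thus every $y\in Y_L$ satisfies $\max\{|y-y_i|,|y-y_j|\}\ge d_{ij}$, and
\[
|y-y_{ij}|^2=\tfrac12|y-y_i|^2+\tfrac12|y-y_j|^2-\tfrac14d_{ij}^2\ge\tfrac14d_{ij}^2.
\]
It follows that $v(y_{ij})=d_{ij}/2$.

Let $\Sigma_{ij}$ be the set of interior points $x$ of $X$ at which the maximum $h_{Y_L}(x)$ is attained exactly at $y_i$ and $y_j$. It is a relatively open subset of the hyperplane $(y_i-y_j)^\perp$. Choose a compact subset of each $\Sigma_{ij}$. For small $t$, the normal cylinders extending a distance $t$ on both sides of these compact sets are disjoint and contained in $X$. On the cylinder over $\Sigma_{ij}$ we then have $h_{Y_L}(x)=\inner x{y_{ij}}+d_{ij}\rho/2$, where $\rho$ is the distance from $x$ to the hyperplane. The integrand in \eqref{eqn: thin} is at least $d_{ij}(t-\rho)/2$ there, and this integrates to $d_{ij}t^2/2$ along each normal segment. Exhausting the sets $\Sigma_{ij}$ by compact subsets, we obtain
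\[
\Ks\ge\frac1{2\operatorname{vol}(X)}\sum_{i<j}d_{ij}\,\mathcal H^{n-1}(\Sigma_{ij}).
\]

The set $Y_L$ lies on a sphere, so no three of its points are collinear. The sets $\Sigma_{ij}$ therefore make up the interior boundaries of the cells of $T_\psi$, up to an $\mathcal H^{n-1}$-null set. Apply the divergence theorem to the constant field $y_j$ on the $j$th cell, and sum over $j$. This gives
\[
\frac1{\operatorname{vol}(X)}\sum_{i<j}d_{ij}\,\mathcal H^{n-1}(\Sigma_{ij})=\E h_{Y_L}(\xi)\ge w(Y_L),
\]
as required.
\end{proof}

\begin{thebibliography}{CDM25}

\bibitem[Ban20]{Ban20} M.~Bansil, \emph{Computational semi-discrete optimal transport with general storage fees}, arXiv:2007.03830, 2020.

\bibitem[BK19]{BK19} M.~Bansil and J.~Kitagawa, \emph{An optimal transport problem with storage fees}, arXiv:1905.01249, 2019.

\bibitem[BK20]{BK20} M.~Bansil and J.~Kitagawa, \emph{Quantitative stability in the geometry of semi-discrete optimal transport}, arXiv:2002.02022, 2020.

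\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration inequalities: a nonasymptotic theory of independence}, Oxford University Press, 2013.

\bibitem[CDM25]{CDM25} G.~Carlier, A.~Delalande, and Q.~M\'erigot, \emph{Quantitative stability of the pushforward operation by an optimal transport map}, Found. Comput. Math. \textbf{25} (2025), 1259--1286.

\bibitem[CJP09]{CJP09} G.~Crippa, C.~Jimenez, and A.~Pratelli, \emph{Optimum and equilibrium in a transport problem with queue penalization effect}, Adv. Calc. Var. \textbf{2} (2009), 207--246.

\bibitem[For26]{For26} W.~Ford, \emph{Quantitative stability, coercivity and uniqueness of optimal transport plans}, arXiv:2609.35574, 2026.

\bibitem[Haz]{Haz} E.~Hazan, \emph{Introduction to online convex optimization}, arXiv:1909.05207, revised version.

\bibitem[JKT20]{JKT20} M.~Jacobs, I.~Kim, and J.~Tong, \emph{The $L^1$-contraction principle in optimal transport}, arXiv:2006.09557, 2020.

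\bibitem[M\'er26]{Mer26} Q.~M\'erigot, \emph{Sharp stability of Brenier maps via quantitative regularity of potentials}, hal-05616391, 2026.

\bibitem[Pis75]{Pis75} G.~Pisier, \emph{Martingales with values in uniformly convex spaces}, Israel J. Math. \textbf{20} (1975), 326--350.

\bibitem[Rua26]{Rua26} Y.~Ruan, \emph{Sharp conditioning and quantitative stability of optimal transport}, arXiv:2610.07577, 2026.

\bibitem[Tal92]{Tal92} M.~Talagrand, \emph{A simple proof of the majorizing measure theorem}, Geom. Funct. Anal. \textbf{2} (1992), 118--125.

\bibitem[WW26]{WW26} S.~Wang and X.~Wang, \emph{Quantitative stability of optimal transport via regularization}, arXiv:2610.09640, 2026.

\end{thebibliography}

\end{document}
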